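# A Short Soundness Proof for CorePyPM with Fresh Local Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

CorePyPM, due to Cutler, Collins, Fan, Ravishankar and Grover, is the core calculus of a pattern language for AI compilers. Its main theorem says that a backtracking matcher returns only valid matches, and reports failure only when no match exists. We give a short proof for the whole calculus, including guards, match constraints, function variables, recursion and existential variables. The success half holds for every run. The failure half assumes that existential variables receive fresh names, as the surface language prescribes. This condition is vacuous for patterns without existentials, and we show that the printed rules are unsound without it. Both halves follow from one classical observation: a machine state is a disjunction of conjunctions, and a transition rewrites it to an equivalent one, up to the choice of a local variable's value.

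## 1 Introduction

An AI compiler must find the parts of a computation graph that can be replaced by fast kernels. PyPM [1] lets a programmer describe these parts with patterns that may branch, recurse and test attributes of tensors. Cutler et al. model the language by a calculus, CorePyPM, with two semantics. An inductive judgment specifies which terms match, and a stack machine searches for a match. Their Algorithmic Soundness theorem [1, Theorem 2] says that both verdicts of the machine, success and failure, agree with the judgment.

The machine has eighteen rules. It saves and restores substitutions, postpones checks, and need not terminate. We show that its soundness can nevertheless be read off the rules, one at a time.

### Soundness Proofs, for PyPM and Elsewhere

The proof in [1] is a reference to two Coq theorems, `succ_sound` and `fail_sound`. We have not seen that script, and we work from the rules printed in the extended version of the paper. We know of no other proof for this calculus.

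The closest written proof we know is that of Rozplokhas, Vyatkin and Boulytchev for miniKanren [4]. They interpret states as sets of solutions, as we do. To show that no solution is lost, they use answer traces, a well-formedness invariant, a step-indexed semantics and a nested induction. Finite failure needs none of these. Following Clark's argument for negation as failure [2], we read each declarative rule as an equivalence, so that one inspection of a transition serves both verdicts.

### Contributions

1. We prove Algorithmic Soundness for all of CorePyPM, assuming fresh existential names in the failure half. Without existentials, the only induction is along the run. Existentials add one short induction on derivations.
2. We show that the freshness condition, which the printed machine leaves unstated, cannot be dropped.

The proof uses no result of [1] or of any other paper. It has not been mechanized.

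## 2 The Proof Via Examples

### 2.1 Backtracking

Match f(x,x) ‖ f(x,y) against f(c,d), where c and d are distinct constants. The machine saves the second alternate and decomposes the first. Its state then says

> (x = c and x = d) or (f(x,y) matches f(c,d)).

Binding x to c moves a conjunct from the work list into the substitution, which leaves the formula unchanged. The conflict at x = d deletes a false disjunct. Decomposing the remaining disjunct gives "x = c and y = d", and this is the answer.

Every formula along the way has the same solutions. So the answer solves the original problem. Had all disjuncts been deleted, the original problem would have had no solution.

### 2.2 Local Variables

The pattern f(∃x.x, ∃x.x) matches f(c,d) under the empty substitution, since each quantifier chooses its own witness. A machine that takes the names literally binds x to c, keeps that binding, meets a conflict at d, and fails. The failure half of the theorem is therefore false for such a machine.

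Renaming once before the run does not suffice, because unfolding a recursive pattern copies its binders. The machine must take a fresh name when it opens a quantifier. This agrees with [1, §2.3], where the construct `var()` that quantifiers model creates a fresh variable.

## 3 Theory

Section 3.1 treats basic patterns and reduces the theorem to a statement about one transition. Sections 3.2 and 3.3 define the remaining constructs and check that statement for them.

### 3.1 Basic Patterns and Matching

Terms t, u are ground trees over a set of operators with fixed arities. There are infinitely many term variables x, y and function variables F. A *substitution* σ or τ is a finite map sending term variables to terms and function variables to operators. It combines the two maps θ and φ of [1].

Basic patterns are p ::= x | f(p₁,…,pₙ) | p ‖ p′.

#### 3.1.1 Declarative Semantics

The judgment p @ τ ≈ t is the least relation closed under the following clauses and (D4)–(D8) below.

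- **(D1)** x @ τ ≈ t if τ(x) = t.
- **(D2)** f(p₁,…,pₙ) @ τ ≈ f(t₁,…,tₙ) if pᵢ @ τ ≈ tᵢ for all i.
- **(D3)** p ‖ p′ @ τ ≈ t if p @ τ ≈ t or p′ @ τ ≈ t.

No two clauses concern the same form of pattern. Inspecting the last step of a derivation therefore shows that each of (D1)–(D7) is an *equivalence*, and that a judgment fitting no clause is false.

#### 3.1.2 Algorithmic Semantics

A *frame* (σ,k) consists of a substitution and a list of *actions*. For now, the only action is match(p,t). We write the state running(σ,stk,k) of [1] as the list of frames (σ,k) :: stk, and the state failure as the empty list. In this notation, backtracking just deletes the top frame.

If the top frame is (σ,[]), the machine steps to success(σ). Otherwise it replaces the top frame (σ, a :: k) by zero, one or two *successors*, as follows. Throughout, k′ abbreviates [match(p₁,t₁),…,match(pₙ,tₙ)].

| Rule | Action a | Condition | Successors |
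|---|---|---|---|
| Var-Bind | match(x,t) | x ∉ dom σ | (σ ∪ {x↦t}, k) |
| Var-Bound | match(x,t) | σ(x) = t | (σ, k) |
| Var-Conflict | match(x,t) | σ(x) = u ≠ t | none |
| Fun | match(f(p₁,…,pₙ), f(t₁,…,tₙ)) | | (σ, k′ ++ k) |
| Fun-Conflict | match(f(p₁,…,pₙ), h(t₁,…,tₘ)) | f ≠ h or m ≠ n | none |
| Alt | match(p ‖ p′, t) | | (σ, match(p,t) :: k), (σ, match(p′,t) :: k) |

Say that τ *satisfies* match(p,t) if p @ τ ≈ t. It *solves* a frame (σ,k) if σ ⊆ τ and τ satisfies every action in k. It solves a state if it solves at least one of its frames.

A step is *fresh* unless it opens a quantifier ∃x in a frame (σ, a :: k) with x ∈ dom σ or x free in k. A run is fresh if all its steps are. In particular, every run on a pattern without quantifiers is fresh.

**Lemma 1 (One Step).** *Suppose a CorePyPM step replaces a frame N by its successors.*

- *(a) Every solution of a successor solves N.*
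- *(b) If the step is fresh and N has a solution, then some successor has a solution.*

**Theorem 2 (Algorithmic Soundness).** *Let p be any CorePyPM pattern and t any term. Consider a run from running(∅, [], [match(p,t)]).*

1. *If it ends in success(σ), then p @ σ ≈ t.*
2. *If it is fresh and ends in failure, then no τ has p @ τ ≈ t.*

*Proof.* The solutions of the initial state are exactly the τ with p @ τ ≈ t. A step leaves the frames below the top unchanged, so Lemma 1 lifts from frames to states.

Just before success(σ), the top frame is (σ,[]), which σ solves. Applying (a) backwards along the run shows that σ solves the initial state.

If the initial state of a fresh run has a solution, then by (b) so does every later list of frames. The empty list has none. ∎

It remains to prove Lemma 1. Call a rule *exact* if the solutions of N are precisely the substitutions that solve some successor. Exactness gives both (a) and (b), and we show that every rule but one is exact.

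Every successor of N = (σ, a :: k) retains the bindings σ and the actions k. So, to check exactness, **fix τ ⊇ σ satisfying k, and compare the action a with what the rule adds.**

*Proof of Lemma 1, basic rules.* By (D1), match(x,t) says τ(x) = t. Var-Bind adds precisely this requirement. Since τ ⊇ σ, the requirement is true in Var-Bound and false in Var-Conflict. Fun and Fun-Conflict restate (D2), and Alt restates (D3). ∎

### 3.2 Guards, Match Constraints, Function Variables and Recursion

A *guard* g is a Boolean expression over attributes of terms and term variables. Its value ⟦g[τ]⟧ may be undefined, and is defined only if τ binds every variable of g.

A *recursive pattern* M = μP(x₁,…,xₙ)[y₁,…,yₙ].p binds P and the xᵢ in p, and has actual arguments yᵢ. To form unfold(M), replace each call P(z₁,…,zₙ) in p by μP(x₁,…,xₙ)[z₁,…,zₙ].p, and then each xᵢ by yᵢ, avoiding capture. Unfolding creates no new free variables and commutes with permutations of variable names. A call outside its binder has no rule in either semantics.

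- **(D4)** p ; guard(g) @ τ ≈ t if p @ τ ≈ t and ⟦g[τ]⟧ = True.
- **(D5)** p ; (p′ ≈ x) @ τ ≈ t if p @ τ ≈ t, x ∈ dom τ and p′ @ τ ≈ τ(x).
- **(D6)** F(p₁,…,pₙ) @ τ ≈ f(t₁,…,tₙ) if τ(F) = f and pᵢ @ τ ≈ tᵢ for all i.
- **(D7)** M @ τ ≈ t if unfold(M) @ τ ≈ t.

There are two new actions. We say that τ satisfies guard(g) if ⟦g[τ]⟧ = True, and satisfies matchConstr(p′,x) if x ∈ dom τ and p′ @ τ ≈ τ(x).

| Rule | Action a | Condition | Successors |
|---|---|---|---|
| Guard | match(p ; guard(g), t) | | (σ, match(p,t) :: guard(g) :: k) |
| Guard-Continue | guard(g) | ⟦g[σ]⟧ = True | (σ, k) |
| Guard-Backtrack | guard(g) | ⟦g[σ]⟧ = False | none |
| Constr | match(p ; (p′ ≈ x), t) | | (σ, match(p,t) :: matchConstr(p′,x) :: k) |
| Constr-Check | matchConstr(p′,x) | σ(x) = u | (σ, match(p′,u) :: k) |
| FunVar-Bind | match(F(p₁,…,pₙ), f(t₁,…,tₙ)) | F ∉ dom σ | (σ ∪ {F↦f}, k′ ++ k) |
| FunVar-Bound | match(F(p₁,…,pₙ), f(t₁,…,tₙ)) | σ(F) = f | (σ, k′ ++ k) |
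| FunVar-Conflict | match(F(p₁,…,pₙ), f(t₁,…,tₘ)) | σ(F) = h ≠ f, or m ≠ n | none |
| Mu | match(M,t) | | (σ, match(unfold(M),t) :: k) |

*Proof of Lemma 1, continued.* Again fix τ ⊇ σ satisfying k.

- Guard, Constr and Mu restate (D4), (D5) and (D7).
- In Guard-Continue and Guard-Backtrack, σ binds every variable of g, so g[τ] = g[σ].
- In Constr-Check, τ(x) = σ(x) = u.
- In the FunVar rules, (D6) says that the argument counts agree, τ(F) = f, and τ satisfies k′. FunVar-Bind adds the last two requirements. FunVar-Bound adds only the last, as τ(F) = σ(F) = f already. In FunVar-Conflict one of the first two is false.

So all these rules are exact. ∎

### 3.3 Existential Variables

The pattern ∃x.p binds x, and we identify patterns that differ only in their bound names. The machine may thus open a quantifier with any name not free in it, and a fresh choice always exists. Write τ[x↦u] for τ with its value at x set to u.

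- **(D8)** ∃x.p @ τ ≈ t if p @ τ[x↦u] ≈ t for some term u.

The last action is checkName(x), which τ satisfies if x ∈ dom τ.

| Rule | Action a | Condition | Successors |
|---|---|---|---|
| Exists | match(∃x.p, t) | | (σ, match(p,t) :: checkName(x) :: k) |
| CheckName | checkName(x) | x ∈ dom σ | (σ, k) |

The machine and a derivation may choose different names for a bound variable. One lemma reconciles them. Here FV(p) is the set of free variables of both sorts, including those in guards and match constraints.

**Lemma 3 (Renaming).** *Let π be a sort-preserving permutation of the variables, and suppose τ′(πv) = τ(v) for all v ∈ FV(p) ∩ dom τ. If p @ τ ≈ t, then πp @ τ′ ≈ t.*

*Proof.* We use induction on the derivation, for all τ′. In (D1)–(D7), the premises have no new free variables, the side conditions only read values of τ at free variables of p, and unfolding commutes with π. Hence the same clause derives πp @ τ′ ≈ t.

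In (D8), we have p = ∃y.q and q @ τ[y↦u] ≈ t. The substitutions τ[y↦u] and τ′[πy↦u] meet the hypothesis for q. So πq @ τ′[πy↦u] ≈ t, and (D8) concludes. ∎

*Proof of Lemma 1, concluded.* CheckName is exact because τ ⊇ σ implies x ∈ dom τ. Only Exists remains.

(a) A solution τ of the successor has p @ τ ≈ t and x ∈ dom τ. Apply (D8) with u = τ(x), for which τ[x↦u] = τ.

(b) Let τ solve N. Its derivation of ∃x.p @ τ ≈ t ends in (D8), so ∃x.p = ∃y.q and q @ τ[y↦u] ≈ t for some y, q and u. We show that τ′ = τ[x↦u] solves the successor.

Let π swap x and y. Then πq = p, and every free variable of q other than y differs from x and is fixed by π. Lemma 3 therefore gives p @ τ′ ≈ t. Also x ∈ dom τ′.

By freshness, τ′ agrees with τ on dom σ and on the free variables of k. So τ′ ⊇ σ. It also satisfies k, by Lemma 3 with π the identity for the matching judgments, and directly for the guards and name checks. ∎

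This completes the proof of Theorem 2.

## 4 Scope of the Result

**The printed rules.** The three tables and the success step are the eighteen rules of [1, Appendix A], with shortened names. We corrected evident misprints: φ(x) for φ(F), a missing definition of k′, a dropped φ, and omitted bodies of recursive patterns. If no rule applies, for instance at a guard with an unbound variable, the machine is stuck. As in [1], the theorem says nothing about stuck or infinite runs.

**Other readings of the quantifier.** Clause (D8) is printed in [1] with a union θ ∪ {x↦u}, which we read as an update. One might instead require u to agree with any existing value at x. Theorem 2 still holds. The failure half holds because this reading derives no additional judgments. The success half holds because our proof of (a) uses (D8) only with u = τ(x).

One might also keep quantified names literal and treat ∃x as non-binding, so that ∃x.p @ τ ≈ t means p @ τ ≈ t and x ∈ dom τ. Then Exists is exact too, and both halves hold for every run, without freshness or Lemma 3.

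The counterexample in Section 2.2 combines a binding quantifier with a machine that reuses names. It concerns the printed rules, and we make no claim about the Coq development or the C++ implementation.

## 5 Related Work

The calculus and the theorem are due to Cutler et al. [1]. Their Match Weakening theorem is not assumed here. It follows from Lemma 3 by taking π to be the identity.

The method comes from logic programming. Clark [2] justifies finite failure by reading clauses as equivalences, so that a goal is equivalent to the disjunction of its resolvents. Jaffar et al. [6] develop this for constraint logic programs. Martelli and Montanari [3] justify unification by transformations that preserve solutions, and Katz and Cristiá [5] use preservation of satisfiability to verify a set constraint solver. Our contribution is to apply this idea directly to the CorePyPM machine. No translation into logic programs and no theory of unifiers is needed, because terms are ground and the stack already lists the disjuncts.

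The interpretation of states by unions and intersections also appears in Rozplokhas et al. [4, Figure 4]. Our Lemma 1(a) corresponds to their Lemma 9, and our Lemma 3 does the work of their Lemmas 1 and 2. Stating it with permutations follows Gabbay and Pitts [7]. Their completeness theorem for miniKanren also covers infinite searches, which is why it needs more machinery. For finite failure, Lemma 1(b) replaces that part of their development.
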